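# Meta-Learning Representations with Arbitrary Contexts: About $d^2$ Bandit Tasks Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The promise of meta-learning is that, after enough related tasks, a learner does as well as if it had been told what the tasks have in common. For linear contextual bandits whose parameters lie in an unknown $r$-dimensional subspace of $\mathbb R^d$, this is known to happen after about $d$ tasks when the contexts are sufficiently diverse. We show that with arbitrary contexts and polynomially many arms the right number is about $d^2$. We give a polynomial-time policy which, after $T\ge 2r^2$ training tasks of $N$ rounds, has regret $\tilde O(\sqrt{rN}+r^{3/4}\sqrt{dN}\,T^{-1/4})$ on a new task. It does not know $r$ and needs no diversity or eigenvalue condition on the contexts or the tasks. A lower bound then determines the minimax regret up to logarithms and a factor $r^{1/4}$. In particular, $O(rd^2)$ tasks suffice to match a learner that knows the representation, and $\tilde\Omega(d^2)$ are necessary. The lower bound also shows that the cumulative regret known for Gaussian contexts is unattainable in general, even with one fixed and known set of arms.

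## 1 Introduction

Related prediction tasks often depend on a few common features, and learning these features once can make every later task cheaper. In supervised learning this benefit is well quantified (Baxter, 2000; Tripuraneni et al., 2021; Boursier et al., 2022). For linear contextual bandits the target is easy to state. A single task with $N$ rounds and $K$ arms in $\mathbb R^d$ has regret $\tilde O(\sqrt{dN})$, with logarithmic dependence on $K$ and for every context distribution (Auer, 2002; Chu et al., 2011). Knowing an $r$-dimensional representation reduces this to the *oracle rate* $\tilde O(\sqrt{rN})$. How many earlier tasks can replace this knowledge?

Cella, Lounici and Pontil (2022) bound the regret on a new task by $\tilde O(r\sqrt N(1\vee\sqrt{d/T}))$ after $T$ training tasks, so that $d$ disappears once $T>d$. Their analysis needs symmetry, balance and restricted eigenvalue conditions on the contexts, a well-conditioned task matrix, and at least $d+T$ rounds per training task. The same threshold appears for Gaussian contexts (Yang et al., 2021). The single-task theory needs none of these conditions on the contexts, and one might expect that they can be removed at no cost. We show that they can be removed, but that the threshold then becomes quadratic in $d$.

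**Contributions.** Suppose for now that all tasks have $N\ge d$ rounds and that $K$ is a large enough polynomial in $d$ and $T$. Up to logarithmic factors, we show that the minimax regret $\mathfrak R$ on the new task satisfies
$$
\sqrt{rN}+\sqrt{dN}\min\Big\{1,\frac{r^{1/2}}{T^{1/4}}\Big\}\;\lesssim\;\mathfrak R\;\lesssim\;\sqrt{rN}+\sqrt{dN}\min\Big\{1,\frac{r^{3/4}}{T^{1/4}}\Big\}. \tag{1}
$$
The two sides agree for fixed $r$ and differ by at most $r^{1/4}$ in general. There are three contributions.

First, we give a polynomial-time policy for every context distribution and every distribution of tasks on the subspace (Theorem 3). It does not know $r$, and the guarantee holds with only logarithmically many rounds per training task.

Second, we transfer without estimating a subspace. The policy uses a noisy, indefinite estimate of the second moment of the tasks directly as a kernel (Theorem 1). We show that this estimate is accurate on the combinations of arms which the policy forms (Theorem 2). An operator-norm bound in its place would require about $d^3$ tasks.

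Third, we prove that the dependence on $d$, $T$ and $N$ cannot be improved, however the training data are collected (Theorem 4). Yang et al. (2021) asked whether their cumulative regret $\tilde O(T\sqrt{rN}+\sqrt{drTN})$ extends from Gaussian to adversarial contexts. Our lower bound gives a negative answer.

**Literature Review.** For finitely many arms, Yang et al. (2021) and Cella et al. (2023) obtain the cumulative regret just stated under assumptions on the contexts. Without such assumptions, the reduction of Foster and Rakhlin (2020), run with exponential weights over rank-$r$ matrices, gives the same bound multiplied by $\sqrt K$, in exponential time. The quadratic threshold is therefore specific to problems with many arms. Hu et al. (2021) allow general action sets, but their regret per task is at least of order $\sqrt{drN}$, which exceeds the finite-arm single-task rate. Yang et al. (2022) and Duong et al. (2024) study ellipsoidal action sets, where the benchmark is $r\sqrt N$. Duong et al. (2026) give efficient algorithms for that benchmark without task diversity. Kausik et al. (2025) transfer a subspace learned from logged data under eigenvalue conditions, and Jedra et al. (2024) use row-wise subspace recovery in low-rank matrix bandits.

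Several ingredients of our proofs are known. Products of independent observations from one task are used to estimate shared subspaces by Kong et al. (2020), Duchi et al. (2022) and Niu et al. (2024). Layered elimination is due to Auer (2002), with a kernel version by Valko et al. (2013) and a misspecified version by Takemura et al. (2021). Our exploration design follows Zanette et al. (2021) and Zhang et al. (2021). The passage from sparse to dense combinations is Maurey's sampling argument, as used by Oliveira (2016). Nearly orthogonal arms appear in the lower bounds of Du et al. (2020) and Lattimore et al. (2020).

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. With the parameters of Section 2, let
$$L=\lceil C_0\log(2dKNnTS)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. The notation $\tilde O,\tilde\Omega$ hides a fixed power of $L$.

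## 2 Problem Setting

### 2.1 Linear Contextual Bandits

A task is a vector $w\in\mathbb R^d$. In each round the learner sees a decision set $\mathcal D\subset\mathbb R^d$ of at most $K$ arms, plays some $x\in\mathcal D$ and observes a reward $y$.

**Assumption 1 (Contexts and rewards).** The decision sets of all rounds and tasks are i.i.d. from an unknown distribution $p$, independently of the tasks. Arms satisfy $\|x\|\le1$ and tasks satisfy $\|w\|\le S$, for a known $S\ge1$. Given the past, the reward has a law on $[-1,1]$ which depends only on $(x,w)$ and has mean $\langle x,w\rangle$.

Nothing else is assumed about $p$. The arms may be dependent, their covariance may be singular, and $p$ may be a point mass. Since $S$ enters only through $L$, arms of norm $\sqrt d$ are covered by rescaling.

### 2.2 Meta-Learning a Shared Representation

**Assumption 2 (Shared representation).** The tasks are i.i.d. from an unknown distribution $\mu$ supported on an unknown subspace of dimension at most $r$, where $1\le r\le d$.

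The learner interacts with $T$ training tasks of $n$ rounds each, one after another, and chooses the arms in them freely. It then faces a downstream task $w$ for $N$ rounds. As in Cella et al. (2022), the objective is the *transfer regret*
$$
R=\sum_{i=1}^N\Big(\max_{x\in\mathcal D_i}\langle x,w\rangle-\langle x_i,w\rangle\Big),
$$
which counts only the downstream rounds. We write $\mathfrak R$ for the infimum over policies of the supremum of $\mathbb E R$ over instances satisfying both assumptions.

## 3 An Elimination Solution

In this section the outcome of training is given. It consists of a symmetric matrix $\hat Q$, a positive definite matrix $\Sigma$, a number $\rho\ge1$ and a nondecreasing positive sequence $(\tau_k)_{k\ge2}$. The matrix $\hat Q$ estimates the second moment of the tasks and may be indefinite. We write $|u|^2=u^\top\Sigma^{-1}u$.

Suppose that we predict $\langle x,w\rangle$ by a combination $\sum_j\beta_jy_j$ of past rewards. The noise is governed by $\|\beta\|$. The bias is $-\langle u,w\rangle$, where $u=x-\sum_j\beta_jx_j$, and $u^\top\hat Qu$ estimates its mean square over tasks. The policy looks for coefficients that make both small.

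There are levels $\ell=1,\dots,\bar\ell$, where $\bar\ell=\lceil\log_2(2N)\rceil$, with accuracies $\Delta_\ell=2^{-\ell}$. Given a threshold $\Delta_*>0$, a level is *coarse* if $\Delta_\ell\ge\Delta_*$ and *fine* otherwise. Coarse levels ignore $\hat Q$, which protects against a task unlike those seen in training.

Each level keeps its own list $(x_j,y_j)_{j\le M}$, initially empty. Put $k=\lceil2+M\Delta_\ell^2\rceil$. For an arm $x$ and $\beta\in\mathbb R^M$, with $u$ as above, define
$$
\Phi_x(\beta)=u^\top Hu+\frac{|u|^2}{\rho}+\frac{2\|\beta\|^2}{\Delta_\ell^2}+1,\qquad
H=\begin{cases}S^2I/\Delta_\ell^2&\text{at a coarse level},\\ \hat Q/(\rho\tau_k)&\text{at a fine level}.\end{cases}
$$
The arm is *certified* if this quadratic is strictly convex and its minimum is at most $9$. For an empty list we only require $\Phi_x\le9$. The prediction for a certified arm is $\hat f_\ell(x)=\sum_j\beta_jy_j$, with $\beta$ the minimizer.

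> **Algorithm 1 (one downstream round).** Set $\mathcal A_1=\mathcal D$. For $\ell=1,\dots,\bar\ell$:
>
> 1. If some arm of $\mathcal A_\ell$ is not certified at level $\ell$, play the first such arm, append it and its reward to the list of level $\ell$, and end the round.
> 2. Otherwise set $\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\hat f_\ell(x)\ge\max_{\mathcal A_\ell}\hat f_\ell-4L\Delta_\ell\}$.
>
> If the round has not ended, play any arm of $\mathcal A_{\bar\ell+1}$.

### 3.1 Bounding the Transfer Regret

Fix a task $w$ and a sequence of $N'\le N$ decision sets, and let $\mathcal X$ be their union. We need the following property, which is established in Section 4.

**Condition 1.** There is a positive semidefinite matrix $\bar Q$ of rank at most $r$ such that:

(i) $|x|^2\le\rho$ and $x^\top\bar Qx\le e^{L/4}\rho\tau_2$ for all $x\in\mathcal X$;

(ii) for every integer $k\ge2$ and every $u=\sum_{x\in\mathcal X}b_xx$ with $\sum_x|b_x|\le s$,
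$$
|u^\top(\hat Q-\bar Q)u|\le\frac12u^\top\bar Qu+\frac{\tau_k}2\Big(|u|^2+\frac{\rho s^2}k\Big). \tag{2}
$$

We measure how well $\bar Q$ accounts for $w$ by
$$\lambda(w)=\sup_{u\ne0}\frac{\langle u,w\rangle^2}{u^\top\bar Qu+\tau_2|u|^2}.$$
The algorithm uses neither $r$ nor $\lambda(w)$.

**Theorem 1.** Under Condition 1, with probability at least $1-e^{-L}$, the regret of Algorithm 1 on the $N'$ rounds is
$$
\tilde O\Big(\sqrt{rN}+\frac d{\Delta_*}+N'\min\big\{1,\ \Delta_*,\ \sqrt{\lambda(w)\rho\tau_{rL}}\big\}\Big).
$$

*Proof.* **Step 1: meaning of the certificate.** Let $\bar\Phi_x$ be $\Phi_x$ with $\hat Q$ replaced by $\bar Q$. At coarse levels the two coincide. We can apply (2) with $s=1+\|\beta\|_1$, for which
$$\frac{s^2}{k}\le\frac{2+2M\|\beta\|^2}{k}\le1+\frac{2\|\beta\|^2}{\Delta_\ell^2}.$$
Dividing (2) by $\rho\tau_k$ gives $\frac12\bar\Phi_x\le\Phi_x\le\frac32\bar\Phi_x$ for all $\beta$. In particular $\Phi_x(\beta)\ge\|\beta\|^2/\Delta_\ell^2$, so $\Phi_x$ is strictly convex.

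An uncertified arm therefore has $\min\bar\Phi_x>6$. For a certified arm the chosen coefficients satisfy $\bar\Phi_x(\beta)\le18$, and $\bar\Phi_x(\beta)\le9$ at a coarse level. Hence
$$
\|\beta\|\le3\Delta_\ell,\qquad
|\langle u,w\rangle|\le\begin{cases}3\Delta_\ell&\text{(coarse)},\\ \sqrt{18\lambda(w)\rho\tau_k}&\text{(fine)}.\end{cases} \tag{3}
$$

**Step 2: the lists are short.** Fix a level and put $\kappa=2/\Delta_\ell^2\ge8$. Let $H_0=\bar Q/(\rho\tau_2)$ if the level is fine and $H_0=S^2I/\Delta_\ell^2$ if it is coarse. Let $G_0$ and $G_1$ be the Gram matrices of its final list with respect to $H_0$ and $\Sigma^{-1}/\rho$.

The $j$-th successive Schur complement of $\kappa I+G_0+G_1$ equals
$$
\kappa+\min_{\beta\in\mathbb R^{j-1}}\Big\{u^\top H_0u+\frac{|u|^2}\rho+\kappa\|\beta\|^2\Big\},\qquad u=x_j-\sum_{i<j}\beta_ix_i .
$$
It exceeds $\kappa+5$, because $x_j$ was uncertified and $\tau_k\ge\tau_2$. Also $\operatorname{tr}G_1\le M$. By concavity of $\log\det$,
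$$
\frac{3M}\kappa\le M\log\Big(1+\frac5\kappa\Big)\le\log\det\Big(I+\frac{G_0+G_1}\kappa\Big)\le\operatorname{rank}(G_0)\log(1+\operatorname{tr}G_0)+\frac M\kappa .
$$
We have $\operatorname{tr}G_0\le\max\{Ne^{L/4},16N^3S^2\}$, so the last logarithm is at most $L/2$. Consequently
$$
M\Delta_\ell^2\le rL/2\quad\text{(fine)},\qquad M\Delta_\ell^2\le dL/2\quad\text{(coarse)}. \tag{4}
$$
In particular $k\le rL$ at fine levels.

**Step 3: the noise.** Generate the successive rewards stored at each level from a separate sequence of independent random seeds. By induction on $\ell$, the rounds which reach level $\ell$, their sets $\mathcal A_\ell$, the arms stored at that level and all its coefficient vectors are determined by the seeds of the levels below $\ell$. This is because certification does not use the stored rewards.

Conditionally on those seeds, the rewards stored at level $\ell$ are independent with means $\langle x_j,w\rangle$. By (3) and Hoeffding's inequality, every prediction satisfies
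$$\Big|\sum_j\beta_j(y_j-\langle x_j,w\rangle)\Big|\le L\Delta_\ell,$$
except on an event of probability at most $2NKLe^{-L^2/18}\le e^{-L}$. Thus
$$|\hat f_\ell(x)-\langle x,w\rangle|\le2L\Delta_\ell+\varepsilon_\ell,$$
where $\varepsilon_\ell=0$ at coarse levels and $\varepsilon_\ell=\varepsilon:=\sqrt{18\lambda(w)\rho\tau_{rL}}$ at fine levels.

**Step 4: the regret.** If the best arm of $\mathcal A_\ell$ is eliminated, the arm with the largest prediction is worse than it by at most $2\varepsilon_\ell$. So the best available mean drops by at most $2\varepsilon_\ell$ at level $\ell$. Moreover, every arm of $\mathcal A_{\ell+1}$ is within $8L\Delta_\ell+2\varepsilon_\ell$ of the best arm of $\mathcal A_\ell$.

Every arm of $\mathcal A_\ell$ therefore has gap at most $16L\Delta_\ell+2\sum_{j<\ell}\varepsilon_j$. At the first fine level this is at most $16L\Delta_*$, and later active sets are smaller. Gaps never exceed $2$. Hence an arm played from $\mathcal A_\ell$ has gap at most
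$$16L\big(\Delta_\ell+\min\{1,\Delta_*,\varepsilon\}\big).$$
By (4), $M\Delta_\ell\le\sqrt{rLN}$ at a fine level and $M\Delta_\ell\le dL/\Delta_*$ at a coarse level. Finally $N\Delta_{\bar\ell+1}\le1$. Summing over the levels proves the claim. ∎

## 4 Learning the Representation

The training data must cover every arm that the downstream task is likely to offer. We use half of the training tasks to plan such a design and the other half to run it.

Let $T_0=\lfloor T/2\rfloor$ and $m=T_0\lfloor n/L\rfloor$. A *scale* is a number $\rho\in\{1,2,4,\dots\}$ with $\rho\le m/L$. There are at most $L/8$ scales. All objects below are built separately for each scale, and we omit $\rho$ from their names.

Put $\theta=\rho/(8m)$. For a positive definite $A$ and a decision set $\mathcal D$, let $x(A,\mathcal D)$ maximize $x^\top A^{-1}x$ over $\mathcal D$, with a fixed rule for ties. Give this arm the weight $\omega(A,\mathcal D)=\min\{1,\theta/(x^\top A^{-1}x)\}$.

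> **Algorithm 2 (training).**
>
> 1. *Plan.* Play arbitrarily in the first $T_0$ tasks and keep the first $m$ decision sets $\mathcal D_1,\dots,\mathcal D_m$. Set $A_0=S^{-2}I$ and $A_i=A_{i-1}+\omega xx^\top$, where $x=x(A_{i-1},\mathcal D_i)$ and $\omega=\omega(A_{i-1},\mathcal D_i)$.
> 2. *Schedule.* Call the next $T_0$ tasks $w_1,\dots,w_{T_0}$. For each scale and each $i\in[m]$, draw an independent uniform label $t_i\in[T_0]$ and reserve an unused round of task $t_i$.
> 3. *Collect.* In the round reserved for $i$, observe $\mathcal D_i'$ and play $x_i=x(A_{i-1},\mathcal D_i')$. Record the reward $y_i$ and the weight $\omega_i=\omega(A_{i-1},\mathcal D_i')$. Play arbitrarily in all other rounds.
> 4. *Estimate.* Output
> $$\Sigma=\frac1m\Big(A_0+\sum_i\omega_ix_ix_i^\top\Big),\qquad \hat Q=\frac{T_0}{m^2}\sum_{i\ne j:\ t_i=t_j}\omega_i\omega_jy_iy_j\,\Sigma^{-1}x_ix_j^\top\Sigma^{-1}.$$

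The number of rounds requested from one task is binomial with mean at most $n/8$. If $n\ge L$, it exceeds $n$ with probability at most $(e/8)^n\le e^{-L}$. In that case the learner plays arbitrarily. For the analysis we give the tasks unlimited rounds and add $Te^{-L}$ to the failure probability. The sets $\mathcal D_i'$ are then i.i.d. and independent of the labels.

We say that a decision set is *covered* at scale $\rho$ if all its arms satisfy $x^\top A_m^{-1}x\le\theta$. The next lemma is proved in Appendix A.

**Lemma 1.** Fix a scale $\rho$.

(a) With probability at least $1-(m+1)de^{-L}$ we have $A_m\preceq8m\Sigma$. On this event, $\omega_i|x_i|^2\le\rho$ for all $i$, and $|x|^2\le\rho$ for every arm of a covered decision set.

(b) A fresh decision set fails to be covered with probability at most $dL/\rho$.

### 4.1 Controlling the Estimation Error

Set
$$
\tau_k=L^3\Big(\frac{\sqrt{kT_0}+k}{m}+\frac{k^2T_0\rho}{m^2}\Big). \tag{5}
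$$

**Theorem 2.** Suppose $T_0\ge r^2$ and fix a scale. Condition on all tasks, on $(\mathcal D_i,\mathcal D_i')_{i\le m}$ and on the downstream decision sets, and assume $A_m\preceq8m\Sigma$. With probability at least $1-e^{-L}$, Condition 1 holds for the downstream decision sets covered at this scale. The matrix $\bar Q$ can be chosen so that
$$
\lambda\Big(\sum_{t\le T_0}\nu_tw_t\Big)\le2T_0\|\nu\|^2\qquad\text{for all }\nu\in\mathbb R^{T_0}. \tag{6}
$$

The proof is in Appendix B.

**Result Discussion.** The leading term of $\tau_k$ is of order $\sqrt k/(n\sqrt T)$. A bound over all directions of $\mathbb R^d$ corresponds to $k=d$. By (4), Algorithm 1 needs only $k\le rL$, although its predictions combine many more than $rL$ arms. This replaces $d^3$ tasks by $rd^2$. Because (2) is uniform in $u$, it remains valid when the stored arms and the coefficients depend on $\hat Q$.

### 4.2 Meta-Learning with Arbitrary Contexts

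The complete policy first runs Algorithm 2. On the downstream task it keeps one copy of Algorithm 1 per scale, with $\Delta_*=\sqrt{dT/N}$. Each round goes to the copy of the smallest scale that covers its decision set. If there is none, any arm is played.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $T\ge2r^2$ and $n\ge L$. The policy above satisfies
$$
\mathbb ER=\tilde O\left(\sqrt{rN}+\frac{r^{3/4}}{T^{1/4}}\,N\sqrt{\frac dn}+r\sqrt{\frac{dN}T}\right).
$$
It does not use $r$, $p$ or $\mu$, and it needs a number of arithmetic operations polynomial in $d,K,N,n,T$.

**Result Discussion.** For $n=N$ the third term is dominated by the second. The policy then attains the oracle rate whenever $T\ge2rd^2$, even if $N$ is much smaller than $d$. The same training data serve any number of later tasks. Randomness of the tasks is used only to bound $\|\nu\|$ in (6), so Theorems 1 and 2 also apply to fixed tasks.

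*Proof.* Outside an event of probability at most $1/N$, no task runs out of rounds and the conclusions of Lemma 1(a), Theorem 2 and Theorem 1 hold at every scale. That event contributes at most $2$ to $\mathbb ER$.

**The downstream task.** Let $W=[w_1,\dots,w_{T_0},w]$, let $\Pi$ be the orthogonal projection onto its row space, and let $h$ be the last diagonal entry of $\Pi$. Since $\operatorname{tr}\Pi\le r$, exchangeability gives $\mathbb Eh\le r/T_0$. In particular $\mathbb P(h>1/2)\le2r/T_0$.

The identities $W\Pi=W$ and $\Pi^2=\Pi$ give
$$(1-h)w=\sum_{t\le T_0}\Pi_{t,T_0+1}w_t,\qquad\sum_{t\le T_0}\Pi_{t,T_0+1}^2=h(1-h).$$
When $h\le1/2$, (6) therefore yields $\lambda(w)\le4T_0h$. The minimum in Theorem 1 is thus at most
$$
Y_\rho=\Delta_*\mathbf 1\{h>1/2\}+\min\big\{1,\sqrt{4T_0h\rho\tau_{rL}}\big\}.
$$
Put $a=r^{3/2}\rho\sqrt{T_0}/m$. By (5) and $r\le T_0$, we have $r\rho\tau_{rL}\le2L^5(a+a^2)$. Jensen's inequality and $\min\{1,a+a^2\}\le2a$ give
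$$\mathbb EY_\rho\le\frac{2r\Delta_*}{T_0}+\tilde O\Big(r^{3/4}T_0^{1/4}\sqrt{\rho/m}\Big).$$

**The scales.** Let $N_\rho$ be the number of rounds sent to scale $\rho$. It depends only on decision sets, so it is independent of $Y_\rho$. A round sent to $\rho\ge2$ is not covered at $\rho/2$. Lemma 1(b) gives $\mathbb EN_\rho\le N\min\{1,2dL/\rho\}$, and hence
$$\sqrt\rho\,\mathbb EN_\rho\le N\sqrt{2dL}.$$
The largest scale exceeds $m/(2L)$, so a round has no scale with probability at most $\min\{1,2dL^2/m\}\le L\sqrt{2d/m}$. This also holds if there are no scales, since then $m<L$.

Summing Theorem 1 over the scales gives
$$
\mathbb ER=\tilde O\Big(\sqrt{rN}+\frac d{\Delta_*}+\frac{rN\Delta_*}{T}+Nr^{3/4}T^{1/4}\sqrt{d/m}\Big).
$$
Substituting $\Delta_*$ and $m\ge nT/(6L)$ proves the bound. Training consists of polynomially many matrix operations, and each certificate requires a definiteness test and a linear system of size at most $N$. ∎

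## 5 A Lower Bound

The next result holds even if the learner knows $p$ and $r$, and may interleave the rounds of all $T+1$ tasks adaptively.

**Theorem 4.** Let $J=8d(T+1)$, and suppose $d\ge16\log J$ and $K\ge2J$. There are a fixed decision set and a prior over task distributions, satisfying Assumptions 1 and 2 with $S=1$, under which every policy has
$$
\mathbb ER\ge c\min\left\{N,\ \sqrt{\frac{dN}{\log J}},\ N\sqrt{\frac{d\,\min\{1,r/\sqrt T\}}{n\log J}}\right\}.
$$

**Corollary 1.** Let $n=N\ge L$ and assume the conditions of Theorem 4.

(a) If $N\ge d$, then (1) holds up to powers of $L$.

(b) If a policy has $\mathbb ER\le B\sqrt{rN}$ on every instance, where $B^2r\le c\min\{N,d/\log J\}$, then $T\ge c\,d^2/(B^4\log^2J)$.

(c) If $N\ge d$, the minimax regret summed over all $T+1$ tasks, played in sequence or concurrently, is $\tilde\Omega\big(\min\{T\sqrt{dN},\ T^{3/4}\sqrt{drN}\}\big)$.

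**Result Discussion.** For $r=1$ and $T=d$, part (c) gives $d^{5/4}\sqrt N$, whereas the rate for Gaussian contexts is $d\sqrt N$. In the construction, a suboptimal arm carries only about a $1/d$ fraction of the squared signal of the best arm. Each task also has its own random sign, so the signal cancels at first order across tasks. The information about the representation is then proportional to the square of that fraction.

*Proof of Theorem 4.* **Construction.** Put $\gamma^2=4\log J/d\in[1/d,1/4]$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $v_1,\dots,v_J$ with $|\langle v_i,v_j\rangle|\le\gamma$ for $i\ne j$. The decision set is always $\{\pm v_1,\dots,\pm v_J\}$, and rewards take the values $\pm1$. Let
$$
\delta^2=\min\Big\{\frac14,\ \frac1{64\gamma^2N},\ \frac{\min\{1,r/\sqrt T\}}{64\gamma^2n}\Big\}.
$$
Draw $j_1,\dots,j_r$ independently and uniformly from $[J]$. Given these, a task is $0$ with probability $1/2$. Otherwise it has a uniform *type* $i\in[r]$ and equals $\pm\delta v_{j_i}$ with a uniform sign.

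The downstream task is nonzero with probability $1/2$. By symmetry we may condition on its having type $1$. We also condition on its sign and on $j_2,\dots,j_r$, and write $j=j_1$. Let $n_t$ be the length of task $t$. Consider three laws of the whole transcript:

- $P_j$ is the true law.
- $P_j'$ agrees with $P_j$, except that in a task of type $1$ the pulls of $\pm v_j$ after the first $\lfloor\gamma^2n_t\rfloor$ have mean zero.
- $P_0$ gives mean zero to all pulls in tasks of type $1$. It does not depend on $j$.

Let $\mathcal E_j$ be the event that $\pm v_j$ is pulled at most $\gamma^2n_t$ times in every task $t$. Then $P_j(\mathcal E_j)=P_j'(\mathcal E_j)$. Any transcript lies outside $\mathcal E_j$ for at most $(T+1)/\gamma^2\le J/8$ indices $j$. Hence
$$\frac1J\sum_jP_0(\mathcal E_j)\ge\frac78. \tag{7}$$
Under $P_j'$, the squared means in a task of type $1$ sum to at most $2\gamma^2\delta^2n_t$ on every path.

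**Information in one training task.** Take as reference the law in which all rewards are fair signs. The densities of $P_0$ and $P_j'$ factor as $\prod_t\Lambda_t^0$ and $\prod_t\Lambda_t'$, where each factor involves only the data of one task. For a training task,
$$
\Lambda_t'\ge\frac12,\qquad\Lambda_t'-\Lambda_t^0=\frac{U_n-1}{2r}.
$$
Here $U_s$ and $V_s$ are the half-sum and half-difference of $\prod_{i\le s}(1+f_iy_i)$ and $\prod_{i\le s}(1-f_iy_i)$, and $f_i$ is the modified mean of the $i$-th pull in that task under the parameter $+\delta v_j$. Thus $U_0=1$, $V_0=0$ and
$$
U_s=U_{s-1}+f_sy_sV_{s-1},\qquad V_s=V_{s-1}+f_sy_sU_{s-1},\qquad\sum_sf_s^2\le b:=2\gamma^2\delta^2n\le\frac1{32}.
$$

Let $\mathbb E_t$ denote expectation when task $t$ gives fair signs and the other tasks behave as under $P_0$. Then $U$ and $V$ are martingales. Orthogonality of increments and Doob's inequality give
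$$
\mathbb E_t(U_n-1)^2\le b\,\mathbb E_t\max_sV_s^2\le4b\,\mathbb E_tV_n^2,\qquad
\mathbb E_tV_n^2\le4b\,\mathbb E_tU_n^2=4b\big(1+\mathbb E_t(U_n-1)^2\big).
$$
Hence $\mathbb E_t(U_n-1)^2\le32b^2$. Both $\Lambda_t^0$ and $\Lambda_t'$ have mean one under $\mathbb E_t$, so $\log z\le z-1$ gives
$$
\mathbb E_{P_0}\log\frac{\Lambda_t^0}{\Lambda_t'}=\mathbb E_t\Big[\Lambda_t^0\log\frac{\Lambda_t^0}{\Lambda_t'}\Big]\le\mathbb E_t\frac{(\Lambda_t^0-\Lambda_t')^2}{\Lambda_t'}\le\frac{16b^2}{r^2}\le\frac1{64T}.
$$

**Conclusion.** The downstream task contributes $\mathbb E_{P_0}\sum_s-\frac12\log(1-f_s^2)\le2\gamma^2\delta^2N\le1/32$. Therefore $\mathrm{KL}(P_0\|P_j')\le3/64$. Pinsker's inequality and (7) give $\frac1J\sum_jP_j(\mathcal E_j)\ge1/2$. On $\mathcal E_j$, at least $3N/4$ downstream rounds have gap at least $\delta(1-\gamma)\ge\delta/2$. Thus $\mathbb ER\ge3N\delta/32$. ∎

*Proof of Corollary 1.* (a) If $T\ge2r^2$, use the better of Theorem 3 and the single-task bound $\tilde O(\sqrt{dN})$. If $T<2r^2$, the single-task bound suffices. That bound follows from the proof of Theorem 1 with $\Sigma=I$, $\rho=1$ and all levels coarse, since (4) gives $M\Delta_\ell\le\sqrt{dLN}$. For the lower bound, combine Theorem 4 with the classical Bayesian bound $c\sqrt{rN}$ (Auer et al., 2002), which holds even when $\mu$ is known. For $r=1$ one uses the arms $\pm e_1$.

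(b) The condition on $B$ rules out the terms $N$ and $\sqrt{dN/\log J}$ in Theorem 4. What remains is $B\sqrt{rN}\ge c\sqrt{drN/\log J}\,T^{-1/4}$.

(c) Theorem 4 allows interleaving, so under its prior each of the $T+1$ tasks can be regarded as the downstream task. Add the resulting bounds. ∎

## 6 Conclusions

A shared representation can be exploited in polynomial time without diversity of contexts or tasks, and without knowing its dimension. The cost of this generality is statistical. For fixed $r$, the regret in excess of the oracle rate decays as $T^{-1/4}$, and reaching that rate takes $\tilde\Theta(d^2)$ tasks.

Three questions remain open. The first is to close the gap of $r^{1/4}$ between our bounds. The second is to describe the transition from $d$ to $d^2$ tasks as the number of arms grows. The third is whether Corollary 1(c) is tight: our policy explores during training, and we do not claim that it is optimal when training regret is also counted.

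# Appendix

Appendix A analyses the exploration design. Appendix B proves the estimation bound.

## A Proof of Lemma 1

**(a)** The argument with a growing normalizer follows Zhang et al. (2021). We use this consequence of Lieb's theorem (Tropp, 2012): for a fixed symmetric $H$ and a bounded random symmetric $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X). \tag{8}$$

Put $Y_i=A_i-A_{i-1}$ and $Y_i'=\omega_ix_ix_i^\top$. Given $(\mathcal D_j,\mathcal D_j')_{j<i}$, these two matrices are i.i.d. and lie between $0$ and $\theta A_{i-1}$. Define
$$
D_i=\sum_{j\le i}(Y_j-4Y_j'),\qquad B_i=(4\theta A_i)^{-1/2},\qquad\Psi_i=\operatorname{tr}\exp(B_iD_iB_i).
$$
The matrices $X=B_{i-1}Y_iB_{i-1}$ and $X'=B_{i-1}Y_i'B_{i-1}$ lie between $0$ and $I/4$. Thus $e^X\preceq I+2X$ and $e^{-4X'}\preceq I-2X'$. Conditionally on the past, $\log\mathbb Ee^X+\log\mathbb Ee^{-4X'}\preceq0$. Two applications of (8) show that the conditional mean of $\operatorname{tr}\exp(B_{i-1}D_iB_{i-1})$ is at most $\Psi_{i-1}$.

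Replacing $B_{i-1}$ by $B_i$ is a congruence by an invertible contraction. By Ostrowski's theorem it multiplies each eigenvalue by a factor in $(0,1]$, so it increases the trace exponential by at most $d$. Hence $\mathbb E\Psi_m\le(m+1)d$.

By Markov's inequality, with the stated probability $D_m\preceq4\theta LA_m\preceq A_m/2$, where we used $\theta\le1/(8L)$. Since $D_m=A_m+3A_0-4m\Sigma$, we get $A_m\preceq8m\Sigma$. Then $|x|^2\le8m\,x^\top A_m^{-1}x$. The remaining claims follow from $8m\theta=\rho$ and $\omega_ix_i^\top A_m^{-1}x_i\le\omega_ix_i^\top A_{i-1}^{-1}x_i\le\theta$.

**(b)** Call $i$ large if $\max_{x\in\mathcal D_i}x^\top A_{i-1}^{-1}x>\theta$. A large step multiplies the determinant by $1+\theta$, and $\det A_m/\det A_0\le(1+mS^2)^d$. So there are at most $2d\log(1+mS^2)/\theta$ large steps.

Since $A_m\succeq A_{i-1}$, the probability that a fresh set is not covered is at most the probability that $i$ is large. Averaging over $i$ bounds it by $16d\log(1+mS^2)/\rho\le dL/\rho$. ∎

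## B Proof of Theorem 2

We use two published inequalities. In both, $q\ge1$.

**Fact 1 (Talagrand's inequality; Bousquet, 2002).** Let $X_i$ be independent centred Euclidean vectors with $\|X_i\|\le b$ and $\sum_i\mathbb EX_iX_i^\top\preceq\sigma^2I$. With probability at least $1-e^{-q}$,
$$\Big\|\sum_iX_i\Big\|\le2\,\mathbb E\Big\|\sum_iX_i\Big\|+C(\sigma\sqrt q+bq).$$

**Fact 2 (Giné et al., 2000, with the decoupling inequality of de la Peña and Montgomery-Smith, 1995).** Let $\zeta_i$ be independent. For $i\ne j$, let $\phi_{ij}(\zeta_i,\zeta_j)=\phi_{ji}(\zeta_j,\zeta_i)$ have conditional mean zero given either argument. Suppose that:

- $\sum_{i\ne j}\mathbb E\phi_{ij}^2\le M_1^2$;
- $\sum_{i\ne j}\mathbb E[\phi_{ij}f_i(\zeta_i)g_j(\zeta_j)]\le M_2$ whenever $\sum_i\mathbb Ef_i^2\le1$ and $\sum_j\mathbb Eg_j^2\le1$;
- $\sum_{i:i\ne j}\mathbb E[\phi_{ij}^2\mid\zeta_j]\le M_3^2$ for every $j$;
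- $|\phi_{ij}|\le M_4$.

Then with probability at least $1-Ce^{-q}$,
$$\Big|\sum_{i\ne j}\phi_{ij}\Big|\le C\big(M_1q^{1/2}+M_2q+M_3q^{3/2}+M_4q^2\big).$$

**Step 1: the matrix $\bar Q$.** Define
$$
\bar w_t=\frac1m\Sigma^{-1}\sum_i\omega_ix_ix_i^\top w_t=w_t-\frac{\Sigma^{-1}w_t}{mS^2},\qquad\bar Q=\frac1{T_0}\sum_t\bar w_t\bar w_t^\top.
$$
This matrix has rank at most $r$. Since $\Sigma^{-1}\preceq mS^2I$, we have $|\langle u,w_t-\bar w_t\rangle|\le|u|/\sqrt m$. By Cauchy–Schwarz,
$$
\Big\langle u,\sum_t\nu_tw_t\Big\rangle^2\le2T_0\|\nu\|^2\Big(u^\top\bar Qu+\frac{|u|^2}m\Big),
$$
which proves (6). A covered arm has $|x|^2\le\rho\le m$, so $|\langle x,\bar w_t\rangle|\le2$. Hence $x^\top\bar Qx\le4\le4m\rho\tau_2$, and Condition 1(i) holds.

**Step 2: decomposition.** Under our conditioning, the vectors $\xi_i=y_ie_{t_i}\in\mathbb R^{T_0}$ are independent. Their means $\bar\xi_i=T_0^{-1}(\langle x_i,w_t\rangle)_t$ lie in a common subspace of dimension at most $r$. Let $P$ be the orthogonal projection onto it, and put $\zeta_i=\xi_i-\bar\xi_i$ and $a_i=\omega_iu^\top\Sigma^{-1}x_i$. Then
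$$
\|\zeta_i\|\le2,\qquad\mathbb E\zeta_i\zeta_i^\top\preceq\frac I{T_0},\qquad\sum_ia_i^2\le m|u|^2,\qquad a_i^2\le\rho|u|^2, \tag{9}
$$
where the last bound uses Lemma 1(a). Define
$$
g(u)=\frac{\sqrt{T_0}}m\sum_ia_i\bar\xi_i,\qquad z(u)=\frac{\sqrt{T_0}}m\sum_ia_iP\zeta_i,\qquad Z(u)=\frac{T_0}{m^2}\sum_{i\ne j}a_ia_j\langle\zeta_i,\zeta_j\rangle.
$$
The $t$-th coordinate of $g(u)$ is $\langle u,\bar w_t\rangle/\sqrt{T_0}$, so $\|g(u)\|^2=u^\top\bar Qu$. Expanding $u^\top\hat Qu=T_0m^{-2}\sum_{i\ne j}a_ia_j\langle\xi_i,\xi_j\rangle$ gives
$$
u^\top(\hat Q-\bar Q)u=2\langle g(u),z(u)\rangle+Z(u)-\frac{T_0}{m^2}\sum_ia_i^2\big(2\langle\bar\xi_i,\xi_i\rangle-\|\bar\xi_i\|^2\big).
$$
Both $|\langle\bar\xi_i,\xi_i\rangle|$ and $\|\bar\xi_i\|^2$ are at most $1/T_0$. Therefore
$$
|u^\top(\hat Q-\bar Q)u|\le\frac12u^\top\bar Qu+2\|z(u)\|^2+|Z(u)|+\frac{3|u|^2}m. \tag{10}
$$

**Step 3: one direction.** Fix $u$ with $|u|=1$. By (9), $\mathbb E\|z(u)\|^2\le r/m$, and Fact 1 applies with $\sigma^2=1/m$ and $b=2\sqrt{T_0\rho}/m$. Fact 2 applies to $Z(u)$ with
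$$
M_1^2=\frac{T_0}{m^2},\qquad M_2=\frac1m,\qquad M_3^2=\frac{4T_0\rho}{m^3},\qquad M_4=\frac{4T_0\rho}{m^2}.
$$
For $M_1$ and $M_3$ we used $\mathbb E[\langle\zeta_i,\zeta_j\rangle^2\mid\zeta_j]\le\|\zeta_j\|^2/T_0$ and $\mathbb E\|\zeta_j\|^2\le1$. For $M_2$ we used $\|\mathbb E[\zeta_if_i(\zeta_i)]\|^2\le\mathbb Ef_i^2/T_0$ and Cauchy–Schwarz.

Since $M_3^2=M_2M_4$, the third term in Fact 2 is at most the sum of the second and the fourth. With probability at least $1-Ce^{-q}$,
$$
2\|z(u)\|^2+|Z(u)|\le C\Big(\frac{r+\sqrt{qT_0}+q}m+\frac{q^2T_0\rho}{m^2}\Big).
$$
For $q=kL$ and $r\le\sqrt{T_0}$, the right side is at most $C\tau_k/L\le\tau_k/20$.

**Step 4: all combinations.** The set $\mathcal X$ is fixed by the conditioning. There are at most $(2NK)^k$ sums of $k$ elements of $\pm\mathcal X$, repetitions allowed, and $\sum_{k\ge2}C(2NK)^ke^{-kL}\le e^{-L}$. So with probability at least $1-e^{-L}$, each of the quadratic forms $F=2\|z(\cdot)\|^2$ and $F=Z$ satisfies
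$$
|F(v)|\le\frac{\tau_k}{20}|v|^2 \tag{11}
$$
for every $k\ge2$ and every scalar multiple $v$ of such a sum. This includes the multiples of a single arm.

Now let $u=\sum_xb_xx$. We may assume $s=\sum_x|b_x|>0$. Let $v_1,\dots,v_k$ be i.i.d., equal to $s\operatorname{sign}(b_x)x$ with probability $|b_x|/s$, and let $\bar v$ be their average. Taking expectations over this sampling only,
$$
\mathbb EF(\bar v)=\Big(1-\frac1k\Big)F(u)+\frac1k\mathbb EF(v_1),\qquad\mathbb E|\bar v|^2\le|u|^2+\frac{\rho s^2}k.
$$
Inequality (11) applies to both $\bar v$ and $v_1$. Since $k\ge2$,
$$|F(u)|\le\frac{\tau_k}{10}\Big(|u|^2+\frac{2\rho s^2}k\Big).$$
Inserting this for both forms into (10), and using $3/m\le\tau_k/10$, gives (2). ∎
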